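# Duality Theorems for Separable Convex Programming, Uniform in the Right-Hand Side and without Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa proved that a feasible inequality given by one real-valued separable convex function satisfies the closed cone constraint qualification for quasiconvex programming, Q-CCCQ. Consequently, Lagrange-type duality holds for it without the Slater condition. Their theorem treats one right-hand side and one direction at a time.

We prove that the Q-CCCQ holds uniformly over all directions and over every compact set of feasible right-hand sides. The system may consist of finitely many inequalities, each given by a finite sum of lower semicontinuous proper convex functions of linear forms. No constraint qualification is assumed, and the feasible sets may be unbounded. In particular, the feasible set is Hausdorff continuous in the right-hand side wherever it is non-empty. If the summands of the $j$-th constraint are real-valued and piecewise polynomial of degree at most $d_j$, the continuity is Hölder on compact sets with exponent $1/D$. Here $D$ is the product of the $\min\{m,n\}$ largest $d_j$, for $m$ constraints in $n$ variables, and this exponent is optimal for the class. We deduce duality theorems whose estimates are uniform over these right-hand sides and over convex objectives with a given Lipschitz constant.

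**Keywords** separable convex programming · duality theorem · constraint qualification · Hausdorff continuity · error bound

**Mathematics Subject Classification (2000)** 90C25 · 90C31 · 26B25

## 1 Introduction

Separable convex programs have unusually good duality properties. Tseng [1] showed that they have no duality gap, and Jeyakumar and Li [2] characterized the separable constraints for which Lagrange multipliers always exist. The Q-CCCQ [3, 4] characterizes a different, Lagrange-type duality, in which the constraints are replaced by affine inequalities. Suzuki and Kuroiwa [5] proved that one feasible real-valued separable convex inequality always satisfies it.

It is stated in [5] that finitely many constraints can be merged by taking their maximum. This reduction is not available, since $\max\{x_1,x_2\}$ is not separable. Nevertheless, the Q-CCCQ for finitely many real-valued separable constraints follows from Tseng's theorem applied to linear objectives, and we do not claim that case as new. These results do not say whether the qualification degenerates when the objective and the right-hand side vary.

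That question is tied to error bounds. Hoffman's bound [6] for linear systems has a constant independent of the right-hand side. For a fixed convex quadratic system, global error bounds were proved by Luo and Luo [7] under the Slater condition, and by Wang and Pang [8] without it. Further bounds for fixed systems are given in [9–13]. For varying right-hand sides, lower semicontinuity of the feasible set is known for weakly analytic convex constraints [14], and Hausdorff continuity is known for convex quadratic ones; see [15, 16]. For general convex polynomials, Hausdorff continuity fails by an example of Shironin; see [9, 16].

Our main result, Theorem 3.1, says that no degeneration occurs for separable constraints: the Q-CCCQ is uniform in the direction and on compact sets of feasible right-hand sides. The summands may be nonsmooth, have infinitely many affine pieces, or take the value $\infty$. Theorem 3.2 gives the optimal Hölder exponent for real-valued summands satisfying a piecewise curvature condition. To our knowledge, the first theorem is new for separable systems, and the uniformity of this exponent in the right-hand side is new even for convex quadratic systems.

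The proof removes the nonlinear constraints one at a time, as in facial reduction [17] and in [8]. The normalization of multipliers along unbounded sequences is in the spirit of [7, 18], and the boxes we use come from [5, Lemma 3.1]. The additional ingredient is a box that moves with the right-hand side. It keeps every perturbed system feasible and leaves the distance to be estimated unchanged.

Section 2 fixes notation and defines the uniform Q-CCCQ. Section 3 proves the main theorems. Section 4 derives duality theorems and gives examples showing the limits of the results.

## 2 Preliminaries

We use the Euclidean norm on $\mathbb R^n$, with unit sphere $S$, and write $\mathbf 1=(1,\dots,1)$. For a non-empty closed convex set $A$, let $\delta_A^*(v)=\sup_{x\in A}\langle v,x\rangle$. Then
$$\operatorname{dist}(x,A)=\max\Big\{0,\ \max_{v\in S}\big(\langle v,x\rangle-\delta_A^*(v)\big)\Big\}.\tag{1}$$
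The Hausdorff distance is denoted by $H$, and "lsc" means lower semicontinuous. For an extended real-valued function $g$ and $v\in\mathbb R^n$, put
$$g_v(t):=\inf\{g(x):\langle v,x\rangle\ge t\},\qquad g_v^{-1}(0):=\sup\{t\in\mathbb R: g_v(t)\le0\}.$$

The Q-CCCQ is the closedness of a cone built from the quasiaffine minorants of $g$. We need only the following characterization, which may be taken as its definition.

**Theorem 2.1** [4; 5, Theorem 2.2] *Let $g$ be lsc and quasiconvex, and let $A=\{x:g(x)\le0\}$ be non-empty. Then $\{g(x)\le 0\}$ satisfies the Q-CCCQ if and only if $g_v(t)>0$ for all $v\ne0$ and $t>\delta_A^*(v)$.*

The result to be improved is the following.

**Theorem 2.2** [5, Theorem 3.1] *Let $g(x)=\sum_{i=1}^n g_i(x_i)$, where each $g_i:\mathbb R\to\mathbb R$ is convex. If $\{g(x)\le0\}$ is feasible, then it satisfies the Q-CCCQ.*

Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lsc and convex. For $b\in\mathbb R^m$, define
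$$g^b:=\max_j(g_j-b_j),\qquad A(b):=\{x:g^b(x)\le0\},\qquad r(x,b):=\max\{0,g^b(x)\}.$$
Let $\Delta:=\{b:A(b)\neq\emptyset\}$ be the set of feasible right-hand sides. If $y$ is the projection of $x$ onto $A(b)$, $0<t\le1$, and $x_t=y+t(x-y)$, then convexity gives
$$\operatorname{dist}(x_t,A(b))=t\operatorname{dist}(x,A(b)),\qquad r(x_t,b)\le t\,r(x,b).\tag{2}$$

**Definition 2.1** The system satisfies the *uniform Q-CCCQ on* $K\subset\Delta$ if, for each $s>0$,
$$\inf\big\{(g^b)_v\big(\delta^*_{A(b)}(v)+s\big):\ b\in K,\ v\in S,\ \delta^*_{A(b)}(v)<\infty\big\}>0.\tag{3}$$

By Theorem 2.1, the ordinary Q-CCCQ asks only that each individual number in (3) be positive.

**Lemma 2.1** *For $K\subset\Delta$, the following statements are equivalent:*

(i) *the uniform Q-CCCQ holds on $K$;*

(ii) *if $b^k\in K$ and $r(x^k,b^k)\to0$, then $\operatorname{dist}(x^k,A(b^k))\to0$;*

(iii) *for each $s>0$ there is $\Lambda(s)>0$ such that $\operatorname{dist}(x,A(b))\le s+\Lambda(s)\,r(x,b)$ for all $x\in\mathbb R^n$ and $b\in K$.*

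*Proof* By (1), the infimum in (3) equals $\inf\{r(x,b):b\in K,\ \operatorname{dist}(x,A(b))\ge s\}$. Hence (i) and (ii) are equivalent.

Suppose that this infimum is at least $\varepsilon>0$, and let $\rho=\operatorname{dist}(x,A(b))>s$. Applying (2) with $t=s/\rho$ gives $\varepsilon\le (s/\rho)\,r(x,b)$. Thus (iii) holds with $\Lambda(s)=s/\varepsilon$. Clearly (iii) implies (ii). □

We also use standard results from [19]: the Kuhn–Tucker theorem under the Slater condition (Theorems 28.2 and 28.3), Carathéodory's theorem for cones (Section 17), Helly's theorem (Theorem 21.6), and Fenchel's duality theorem (Theorem 31.1). Finally, if the maximum of finitely many real-valued convex functions is non-negative on $\mathbb R^n$, then so is some convex combination of them (Theorem 21.1).

## 3 The Uniform Q-CCCQ without Qualifications

We call $g_1,\dots,g_m$ *generalized separable convex* if
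$$g_j(x)=\sum_{i=1}^N g_{ji}(\langle a_i,x\rangle),\tag{4}$$
where $a_i\in\mathbb R^n$ and each $g_{ji}:\mathbb R\to\mathbb R\cup\{\infty\}$ is lsc, proper and convex. Separable functions correspond to the coordinate vectors $a_i$. The class also contains convex quadratic functions, positive combinations of exponentials of linear forms, the negative entropy, and indicator functions of polyhedra.

The following condition is needed only for rates. We write $h'$ for the right derivative of $h$.

**Definition 3.1** Let $d=1$ or $d\ge2$. A convex function $h:\mathbb R\to\mathbb R$ has *order $d$* if for each $t_0\in\mathbb R$ there are $\varepsilon,c>0$ with the following property. On each of the intervals $(t_0-\varepsilon,t_0)$ and $(t_0,t_0+\varepsilon)$, either $h'$ is constant, or
$$h'(t)-h'(s)\ge c\,(t-s)^{d-1}\quad\text{for all } s<t \text{ in that interval}.\tag{5}$$

For $d\ge2$, condition (5) follows by integration from a one-sided estimate $h''(t)\ge c'|t-t_0|^{d-2}$. Hence:

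- a convex function with locally finitely many polynomial pieces of degree at most $d$ has order $d$;
- $|t|^d$ has order $d$;
- a $C^2$ function with $h''>0$ has order $2$.

Affine functions have every order.

We begin with two lemmas in one variable. The first expresses the known fact that convex functions of one variable are asymptotically well behaved in the sense of [18].

**Lemma 3.1** *Let $h:\mathbb R\to\mathbb R$ be convex, $\xi_k\in\partial h(y_k)$ and $\lambda_k\ge0$. Suppose that $\lambda_k\to\lambda\in\mathbb R$ and $\lambda_k\xi_k\to v\in\mathbb R$. Put $F(t)=vt-\lambda h(t)$. Then $F(y_k)\to\sup F\in(-\infty,\infty]$.*

*Proof* The concave functions $F_k(t)=\lambda_k(\xi_kt-h(t))$ are maximized at $y_k$ and converge to $F$ locally uniformly. It suffices to treat subsequences along which $y_k$ converges in $[-\infty,\infty]$.

If $y_k\to y\in\mathbb R$, then $y$ maximizes $F$ and $F(y_k)\to F(y)$. If $y_k\to\infty$, then $F$ is non-decreasing, because $F_k$ is non-decreasing on $(-\infty,y_k]$. Hence $F(y_k)\to\sup F$. The case $y_k\to-\infty$ is symmetric. □

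**Lemma 3.2** *Let $h:\mathbb R\to[0,\infty)$ be convex, with $T=\{t:h(t)=0\}\ne\emptyset$. Suppose that $h(x_k)\to0$, $h(y_k)\to0$, $\eta_k\in\partial h(y_k)$ and $\eta_k\to0$. Let $\sigma_k$ be the length of the part of the segment between $x_k$ and $y_k$ that lies outside $T$, and put*
$$e_k:=h(x_k)-h(y_k)-\eta_k(x_k-y_k).$$
*Then the following statements hold:*

(i) $\operatorname{dist}(x_k,T)$, $\operatorname{dist}(y_k,T)$ *and* $\sigma_k$ *tend to* $0$;

(ii) $\operatorname{dist}\big(x_k,\operatorname{conv}(T\cup\{y_k\})\big)\le\sigma_k$ *and* $h(y_k)-h(x_k)\le|\eta_k|\sigma_k$;

(iii) *if $h$ has order $d$, then $\sigma_k^d=O(e_k)$.*

*Proof* Put $\beta=\sup T$.

(i) The function $h$ is positive and monotone on each component of $\mathbb R\setminus T$, and grows away from $T$. So both distances tend to $0$, and $\sigma_k$ is at most their sum.

(ii) The first inequality holds because $\operatorname{conv}(T\cup\{y_k\})$ is an interval containing $T$ and $y_k$. The second is trivial if $y_k\in T$. By symmetry, let $y_k>\beta$. If $x_k\ge y_k$, then $h(x_k)\ge h(y_k)$. Otherwise, put $x'=\max\{x_k,\beta\}$. Then $h(x_k)\ge h(x')$, and
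$$h(y_k)-h(x')\le\eta_k(y_k-x')\le|\eta_k|\sigma_k .$$

(iii) The number $e_k$ is the integral of $|h'-\eta_k|$ over the segment between $x_k$ and $y_k$. The part of this segment outside $T$ consists of at most two intervals, one on each side of $T$. We treat the right one, of length $l_k>0$; the left one is handled in the same way.

Take $\varepsilon$ and $c$ from Definition 3.1 with $t_0=\beta$. For large $k$, the interval lies in $(\beta,\beta+\varepsilon)$ and $l_k\le1$. If $h'$ equals a constant $\gamma$ on $(\beta,\beta+\varepsilon)$, then $\gamma>0$, and $e_k\ge\gamma l_k/2\ge\gamma l_k^d/2$ for large $k$. If (5) holds, then for $t$ in the first half of the interval,
$$|h'(t)-\eta_k|+|h'(t+l_k/2)-\eta_k|\ge c\,(l_k/2)^{d-1}.$$
Integration gives $e_k\ge c\,(l_k/2)^d$. □

The next lemma contains the main argument.

**Lemma 3.3** *Let $g_j(x)=\sum_{i=1}^ng_{ji}(x_i)$ for $j=1,\dots,m$, where each $g_{ji}:\mathbb R\to\mathbb R$ is convex. Let $b^k,b\in\Delta$ with $b^k\to b$, and let $r(x^k,b^k)\le\varepsilon_k$ with $0<\varepsilon_k\to0$. Put $\rho_k=\operatorname{dist}(x^k,A(b^k))$. Then the following statements hold:*

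(i) $\liminf_k\rho_k=0$;

(ii) *if each $g_{ji}$ has order $d_j$, and $P=d_1\cdots d_m$, then $\liminf_k\rho_k/\varepsilon_k^{1/P}<\infty$.*

*Proof* We use induction on the number of non-affine functions among the $g_j$, and we pass to subsequences freely. We may assume that $\rho_k>0$. Fix $z\in A(b)$.

*Step 1. Normalization.* If $\rho_k>1$, use (2) to move $x^k$ to distance $1$ from $A(b^k)$. This does not increase the residual. It is harmless, since either conclusion for the new sequence gives a subsequence of distances tending to $0$.

As $\theta\downarrow0$, the projections of $x^k$ onto $A(b^k+\theta\mathbf 1)$ stay bounded, and their cluster points lie in $A(b^k)$. Hence $\operatorname{dist}(x^k,A(b^k+\theta\mathbf 1))\to\rho_k$. Replace $b^k$ by $b^k+\theta_k\mathbf 1$, where $0<\theta_k<1/k$ is so small that $\rho_k$ is at most halved. We may thus assume that $0<\rho_k\le1$ and that each system $\{g_j\le b_j^k\}$ has a Slater point. No such assumption is made on the limit $b$.

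*Step 2. Multipliers.* Let $y^k$ be the projection of $x^k$ onto $A(b^k)$, and put $u^k=x^k-y^k$. By the Kuhn–Tucker and Carathéodory theorems,
$$u^k=\sum_{j\in J}\mu_j^k\xi_j^k,\qquad \mu_j^k>0,\quad \xi_j^k\in\partial g_j(y^k),\quad g_j(y^k)=b_j^k,$$
where the vectors $\xi_j^k$, $j\in J$, are linearly independent. We may take $J$ independent of $k$. Put
$$M_k=\sum_{j\in J}\mu_j^k(1+\|\xi_j^k\|),\qquad \lambda_j^k=\frac{\mu_j^k}{M_k},\qquad E_j^k=g_j(x^k)-g_j(y^k)-\langle\xi_j^k,u^k\rangle\ge0 .$$
Since $\sum_j\lambda_j^k\le1$,
$$\frac{\rho_k^2}{M_k}+\sum_{j\in J}\lambda_j^kE_j^k=\sum_{j\in J}\lambda_j^k\big(g_j(x^k)-b_j^k\big)\le\varepsilon_k.\tag{6}$$

If $\rho_k/M_k$ does not tend to $0$, then (6) gives $\rho_k=O(\varepsilon_k)$ along a subsequence, and both conclusions follow. So assume that $\rho_k/M_k\to0$. Along a subsequence, $\lambda_j^k\to\lambda_j$ and $\lambda_j^k\xi_j^k\to v_j$, where
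$$\sum_{j\in J}v_j=0,\qquad\sum_{j\in J}(\lambda_j+\|v_j\|)=1.\tag{7}$$

*Step 3. A non-affine constraint has a positive limit multiplier.* For $j\in J$, put $F_{ji}(t)=v_{ji}t-\lambda_jg_{ji}(t)$. By Lemma 3.1, $F_{ji}(y_i^k)\to\sup F_{ji}$. By (7),
$$\sum_{j,i}F_{ji}(y_i^k)=-\sum_j\lambda_jb_j^k\ \longrightarrow\ -\sum_j\lambda_jb_j\le-\sum_j\lambda_jg_j(z)=\sum_{j,i}F_{ji}(z_i).$$
Therefore, for all $j\in J$ and all $i$,
$$\lim_kF_{ji}(y_i^k)=\sup F_{ji}=F_{ji}(z_i).\tag{8}$$

If $\lambda_j=0$, then each $F_{ji}$ is linear and bounded above, so $v_j=0$. By (7), some $\lambda_j$ is positive. Suppose that every $g_j$ with $\lambda_j>0$ were affine. Then the corresponding vectors $\xi_j^k$ would not depend on $k$, and (7) would contradict their linear independence.

In particular, when all the $g_j$ are affine, the case $\rho_k/M_k\to0$ cannot occur. This proves the base of the induction. In general, we may assume after renumbering that $g_1$ is not affine, $1\in J$ and $\lambda_1>0$.

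Put $\xi=v_1/\lambda_1=\lim_k\xi_1^k$, and define
$$h_i(t)=g_{1i}(t)-g_{1i}(z_i)-\xi_i(t-z_i),\qquad T_i=\{t:h_i(t)=0\},\qquad \eta^k=\xi_1^k-\xi .$$
By (8), we have $h_i\ge0$ and $h_i(y_i^k)\to0$. Moreover, $z_i\in T_i$, $\eta_i^k\in\partial h_i(y_i^k)$ and $\eta^k\to0$. The non-negative numbers
$$e_i^k=h_i(x_i^k)-h_i(y_i^k)-\eta_i^ku_i^k$$
have sum $E_1^k$, which is $O(\varepsilon_k)$ by (6). Since $\|u^k\|\le1$, it follows that $h_i(x_i^k)\to0$.

Thus Lemma 3.2 applies to each $h_i$. The corresponding lengths satisfy $\sigma_i^k\to0$, and under the assumption of (ii) they satisfy $\sigma_i^k=O(\varepsilon_k^{1/d_1})$.

*Step 4. Replacing this constraint by affine ones.* Put $T_i^k=\operatorname{conv}(T_i\cup\{y_i^k\})$. Keep the constraints $2,\dots,m$, and replace the first one by
$$\langle\xi,x\rangle\le\langle\xi,y^k\rangle,\qquad x_i\in T_i^k\quad(i=1,\dots,n).\tag{9}$$
Each finite endpoint of $T_i^k$ contributes one affine inequality. Only the right-hand sides of the new system depend on $k$. We check three facts.

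First, these right-hand sides converge, and $z$ is feasible for the limit. Indeed, by Lemma 3.2 (i), the finite endpoints of $T_i^k$ converge to those of $T_i$, and $z_i\in T_i$. Also, for all $x$,
$$g_1(x)=g_1(z)+\langle\xi,x-z\rangle+\sum_ih_i(x_i).\tag{10}$$
Taking $x=y^k$ gives $\langle\xi,y^k\rangle\to\langle\xi,z\rangle+b_1-g_1(z)\ge\langle\xi,z\rangle$.

Second, the new feasible set $A_k'$ satisfies $y^k\in A_k'\subset A(b^k)$. Indeed, $h_i\le h_i(y_i^k)$ on $T_i^k$ by convexity. Hence (9) and (10) imply $g_1(x)\le g_1(y^k)=b_1^k$. Consequently, $\operatorname{dist}(x^k,A_k')=\rho_k$.

Third, the new residual of $x^k$ is small. By Lemma 3.2 (ii) and (10), we have $\operatorname{dist}(x_i^k,T_i^k)\le\sigma_i^k$ and
$$\langle\xi,u^k\rangle=g_1(x^k)-b_1^k+\sum_i\big(h_i(y_i^k)-h_i(x_i^k)\big)\le\varepsilon_k+\sum_i|\eta_i^k|\sigma_i^k .$$
For large $k$, the new residual is therefore at most $\varepsilon_k':=\varepsilon_k+\sum_i\sigma_i^k$, and $\varepsilon'_k\to0$.

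The new system is real-valued and separable, and has one non-affine constraint fewer. The induction hypothesis gives (i). For (ii), assign order $1$ to the inequalities in (9). Since $\varepsilon_k'=O(\varepsilon_k^{1/d_1})$, the induction hypothesis gives
$$\rho_k=O\big((\varepsilon_k')^{d_1/P}\big)=O(\varepsilon_k^{1/P})$$
along a subsequence. □

We can now prove the main theorem. Theorem 2.2 is contained in its case $m=1$, $K=\{0\}$.

**Theorem 3.1** *Let $g_1,\dots,g_m$ be generalized separable convex, and let $K\subset\Delta$ be compact. Then the system satisfies the uniform Q-CCCQ on $K$.*

*Moreover, there is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\omega(t)=\omega(0)=0$ such that*
$$H(A(b),A(b'))\le\omega(\|b-b'\|_\infty)\qquad(b,b'\in K).\tag{11}$$
*In particular, $b\mapsto A(b)$ is Hausdorff continuous on $\Delta$.*

*Proof* We first describe epigraphs by real-valued separable inequalities. An lsc proper convex function $h$ on $\mathbb R$ is the supremum of its affine minorants $\alpha s+\gamma$. In the variables $p=s-t$ and $q=s+t$, the inequality $\alpha s+\gamma\le t$ reads
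$$(1+\alpha)p+(\alpha-1)q+2\gamma\le0 .$$
After division by $1+|\alpha|$, it becomes $\zeta p+\gamma'-q\le0$ if $\alpha\le0$, and $\zeta q+\gamma'+p\le0$ if $\alpha>0$. In both cases $|\zeta|\le1$. Taking the supremum within each group, we see that $h(s)\le t$ is equivalent to
$$\varphi(p)-q\le0,\qquad\psi(q)+p\le0,\tag{12}$$
where an inequality is omitted if its group is empty. The functions $\varphi$ and $\psi$ are suprema of $1$-Lipschitz affine functions. They are finite at some point because $h$ is proper. Hence they are real-valued and convex.

Now introduce variables $t_{ji},p_{ji},q_{ji}$. Consider the system consisting of the inequalities (12) for each $g_{ji}$, together with
$$p_{ji}=\langle a_i,x\rangle-t_{ji},\qquad q_{ji}=\langle a_i,x\rangle+t_{ji},\qquad\sum_it_{ji}\le b_j .$$
Each equation is written as two inequalities. This lifted system is real-valued and separable, and its feasible set projects onto $A(b)$. A point $x$ with $r(x,b)<\infty$ lifts to a point with the same residual by setting $t_{ji}=g_{ji}(\langle a_i,x\rangle)$.

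Suppose that Lemma 2.1 (ii) fails. Then there are $s>0$, $b^k\in K$ and $x^k$ with $r(x^k,b^k)\to0$ and $\operatorname{dist}(x^k,A(b^k))\ge s$. By compactness, we may assume that $b^k\to b\in K\subset\Delta$. The lifted points are at distance at least $s$ from the lifted feasible sets. This contradicts Lemma 3.3 (i), so the uniform Q-CCCQ holds.

With $\Lambda$ as in Lemma 2.1 (iii), put $\omega(t)=\inf_{s>0}(s+\Lambda(s)t)$. Since $r(x,b)\le\|b-b'\|_\infty$ for $x\in A(b')$, we obtain (11). For the last assertion, take $K$ to be a convergent sequence in $\Delta$ together with its limit in $\Delta$. □

Compactness cannot be weakened to boundedness. For $e^x\le b$ with $0<b\le1$, the point $x=1+\log b$ has distance $1$ from $A(b)$ and residual $(e-1)b$.

**Theorem 3.2** *In (4), let each $g_{ji}$ be real-valued and of order $d_j$. Let $D$ be the product of the $\min\{m,n\}$ largest numbers among $d_1,\dots,d_m$. Then for each compact $K\subset\Delta$ there is $\tau\ge1$ such that*
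$$\operatorname{dist}(x,A(b))\le\tau\max\{r(x,b),\,r(x,b)^{1/D}\}\qquad(x\in\mathbb R^n,\ b\in K).\tag{13}$$
*Consequently, (11) holds with $\omega(t)=\tau\max\{t,t^{1/D}\}$.*

*Proof* Suppose not. Then there are $x^k$ and $b^k\in K$ whose distances $\rho_k$ and residuals $r_k>0$ satisfy $\rho_k>k\max\{r_k,r_k^{1/D}\}$. We may assume that $b^k\to b\in K$.

Put $\tilde\rho_k=\min\{\rho_k,1\}$ and $\varepsilon_k=r_k\tilde\rho_k/\rho_k<1/k$. By (2), there is a point $\tilde x^k$ with distance $\tilde\rho_k$ from $A(b^k)$ and residual at most $\varepsilon_k$. The ratio $\tilde\rho_k/\varepsilon_k^{1/D}$ exceeds $k$ if $\rho_k\le1$, and exceeds $k^{1/D}$ otherwise. Hence
$$\tilde\rho_k/\varepsilon_k^{1/D}\to\infty.\tag{14}$$

The closed ball with center $\tilde x^k$ and radius $\tilde\rho_k/2$, together with the $m$ sets $\{g_j\le b_j^k\}$, has empty intersection. By Helly's theorem, some subfamily of at most $n+1$ of these sets has empty intersection. It contains the ball, because $A(b^k)\neq\emptyset$. Thus there is a set $J$ of at most $n$ indices such that
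$$\operatorname{dist}\big(\tilde x^k,\{x:g_j(x)\le b_j^k,\ j\in J\}\big)\ge\tilde\rho_k/2 .$$
We may take $J$ independent of $k$.

Introduce variables $s_i$ and the equations $s_i=\langle a_i,x\rangle$. The subsystem indexed by $J$ then becomes separable, and the added affine inequalities have order $1$. Lifting $\tilde x^k$ preserves its residual for this subsystem and does not decrease its distance. Lemma 3.3 (ii), with $P=\prod_{j\in J}d_j\le D$, gives
$$\tilde\rho_k=O(\varepsilon_k^{1/P})=O(\varepsilon_k^{1/D})$$
along a subsequence. This contradicts (14). □

For example, a convex quadratic system with $m'$ non-affine constraints satisfies (13) with $D=2^{\min\{m',n\}}$. For one fixed right-hand side, the exponent of Wang and Pang [8], which depends on its degree of singularity, may be larger. In (13), one exponent and one constant serve all of $K$.

## 4 Duality Theorems with a Varying Right-Hand Side

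For a real-valued convex function $f$ on $\mathbb R^n$ and $b\in\Delta$, consider the problem

(P$_b$) minimize $f(x)$ subject to $x\in A(b)$.

Let $\operatorname{val}(b)$ be its value and $\operatorname{Sol}(b)$ its solution set. The Lagrange-type dual function is
$$\Theta_b(w):=\inf_{x\in\mathbb R^n}\big\{f(x)+\langle w,x\rangle-(g^b)_w^{-1}(0)\big\}\qquad(w\in\mathbb R^n).$$

Part (i) of the next theorem is the counterpart of [5, Theorem 3.2] for systems of the form (4). Part (ii) shows that a dual solution stays nearly optimal when the right-hand side changes.

**Theorem 4.1** *Let $g_1,\dots,g_m$ be generalized separable convex, and let $f$ be real-valued and convex.*

(i) *For each $b\in\Delta$, we have $\operatorname{val}(b)=\max_w\Theta_b(w)$.*

(ii) *Let $K\subset\Delta$ be compact, and let $\omega$ be as in (11). Suppose that $f$ is $L$-Lipschitz, $b\in K$, $\operatorname{val}(b)$ is finite, and $w$ maximizes $\Theta_b$. Then*
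$$0\le\operatorname{val}(b')-\Theta_{b'}(w)\le2L\,\omega(\|b-b'\|_\infty)\qquad(b'\in K).$$

*Proof* (i) We have $(g^b)_w(t)\le0$ for $t<\delta^*_{A(b)}(w)$. For $t>\delta^*_{A(b)}(w)$, we have $(g^b)_w(t)>0$ by Theorem 3.1; the case $w=0$ is immediate. Hence $(g^b)_w^{-1}(0)=\delta^*_{A(b)}(w)$. The assertion is now Fenchel's duality theorem, which applies because $f$ is finite everywhere.

(ii) The lower bound follows from (i). Since $f+\langle w,\cdot\rangle$ is bounded below, $\|w\|\le L$. Put $\gamma=H(A(b),A(b'))$. Then
$$\operatorname{val}(b')\le\operatorname{val}(b)+L\gamma,\qquad\delta^*_{A(b')}(w)\le\delta^*_{A(b)}(w)+L\gamma .$$
The second inequality gives $\Theta_{b'}(w)\ge\operatorname{val}(b)-L\gamma$. Now apply (11). □

Ordinary Lagrange multipliers need not exist [5, Example 4.1]. The uniform Q-CCCQ is exactly the condition under which approximate multipliers can be bounded independently of the problem.

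**Theorem 4.2** *Let $g_1,\dots,g_m$ be real-valued and convex, and let $K\subset\Delta$. Then the following statements are equivalent:*

(i) *the uniform Q-CCCQ holds on $K$;*

(ii) *for each $s>0$ there is $\Lambda>0$ such that, for each $b\in K$ and each $1$-Lipschitz convex $f$, some $\lambda\in\mathbb R^m_+$ with $\sum_j\lambda_j\le\Lambda$ satisfies*
$$\inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{j=1}^m\lambda_j(g_j(x)-b_j)\Big\}\ge\operatorname{val}(b)-s .$$

*Both statements hold if the $g_j$ are generalized separable and $K$ is compact. Under the assumptions of Theorem 3.2, one may take $\Lambda=\tau^Ds^{1-D}$ for $0<s\le1$.*

*Proof* Assume (i), and take $\Lambda$ from Lemma 2.1 (iii). We may assume that $\operatorname{val}(b)$ is finite. For every $x$,
$$f(x)+\Lambda r(x,b)\ge f(x)+\operatorname{dist}(x,A(b))-s\ge\operatorname{val}(b)-s .$$
The left side is the maximum of the convex functions $f$ and $f+\Lambda(g_j-b_j)$, $j=1,\dots,m$. Hence some convex combination of them is at least $\operatorname{val}(b)-s$ everywhere. This proves (ii).

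Conversely, apply (ii) to $f=-\langle v,\cdot\rangle$, where $v\in S$ and $\delta^*_{A(b)}(v)<\infty$. We obtain
$$\langle v,x\rangle-\delta^*_{A(b)}(v)\le s+\Lambda r(x,b)\qquad(x\in\mathbb R^n).$$
By (1), this gives Lemma 2.1 (iii), and hence (i).

The assertion for generalized separable functions follows from Theorem 3.1. Finally, assume (13), let $0<s\le1$, and write $r=r(x,b)$. If $r\le(s/\tau)^D$, then $\operatorname{dist}(x,A(b))\le s$. Otherwise, $\operatorname{dist}(x,A(b))\le\tau^Ds^{1-D}r$. □

Theorem 3.1 also yields stability of the primal solutions, which need be neither unique nor bounded.

**Theorem 4.3** *Let $g_1,\dots,g_m$ be generalized separable convex, and let $f$ be real-valued and convex. Then $\operatorname{val}$ is continuous relative to $\Delta$ at each point where it is finite. If $f$ is also generalized separable, then $\operatorname{Sol}$ is Hausdorff continuous on $\{b\in\Delta:\operatorname{Sol}(b)\ne\emptyset\}$.*

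*Proof* Let $\operatorname{val}(b)$ be finite, and let $b^k\to b$ in $\Delta$. By Theorem 3.1, $\gamma_k:=H(A(b^k),A(b))\to0$. Each point of $A(b)$ is therefore a limit of points of $A(b^k)$, so $\limsup_k\operatorname{val}(b^k)\le\operatorname{val}(b)$.

The convex function $\phi(u)=\inf_{x\in A(b)}f(x+u)$ is nowhere $\infty$ and is finite at $0$. Hence it is finite everywhere and continuous. It follows that
$$\operatorname{val}(b^k)\ge\min_{\|u\|\le\gamma_k}\phi(u)\to\operatorname{val}(b).$$

For the second assertion, observe that $\operatorname{Sol}(b)$ is the feasible set of the system $(g_1,\dots,g_m,f)$ with right-hand side $(b,\operatorname{val}(b))$. Apply Theorem 3.1 to this system. □

We close with two examples. The first is the familiar chain of constraints, as in [8], with mixed exponents.

**Example 4.1** Let $d_1\ge\dots\ge d_m$, where each $d_j$ equals $1$ or is at least $2$. Put $\kappa=\min\{m,n\}$, and define
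$$g_1(x)=|x_1|^{d_1},\qquad g_j(x)=|x_j|^{d_j}-x_{j-1}\quad(2\le j\le\kappa),\qquad g_j=0\quad(j>\kappa).$$
Then $A(0)=\{x:x_1=\dots=x_\kappa=0\}$. For $\varepsilon>0$, take $x_j=\varepsilon^{1/(d_1\cdots d_j)}$ for $j\le\kappa$. This point has residual $\varepsilon$ and distance at least $\varepsilon^{1/D}$ from $A(0)$.

Thus, for every $m$, $n$ and list of orders, the exponent in Theorem 3.2 cannot be increased. Taking $\varepsilon=(2s)^D$ shows that the inequality $\operatorname{dist}(x,A(0))\le s+\Lambda r(x,0)$ forces $\Lambda\ge2^{-D}s^{1-D}$. So the growth of $\Lambda$ in Theorem 4.2 is optimal as well.

The second example shows that uniformity does not follow from the Q-CCCQ at each right-hand side. It also shows that summands of two variables cannot be allowed in Theorem 3.1.

**Example 4.2** On $\mathbb R^2$, let
$$g_1(x)=\sqrt{x_1^2+x_2^2}-x_1,\qquad g_2(x)=-x_2,\qquad g_3(x)=x_1 .$$
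Let $K=\{b^\beta:0\le\beta\le1\}$, where $b^\beta=(\sqrt{1+\beta^2}-1,\,-\beta,\,1)$. For $x_2>0$, the function $g_1$ is strictly decreasing in $x_1$ and strictly increasing in $x_2$. Hence
$$A(b^\beta)=\{(1,\beta)\}\quad(\beta>0),\qquad A(b^0)=[0,1]\times\{0\}.$$

Each of these sets is compact, so all level sets of $g^{b^\beta}$ are compact. Therefore Lemma 2.1 (ii) holds on each singleton $\{b^\beta\}$, and each of these systems satisfies the Q-CCCQ. However, for $\beta>0$,
$$r(0,b^\beta)=\beta,\qquad\operatorname{dist}(0,A(b^\beta))\ge1 .$$
The uniform Q-CCCQ thus fails on the compact set $K$. Since $g_1$ is a supremum of linear functions, Theorem 3.1 does not extend to infinitely many constraints either.

## 5 Conclusions

For finitely many generalized separable convex constraints, the Q-CCCQ holds uniformly over all directions and over each compact set of feasible right-hand sides. No qualification is needed. As a result, the feasible sets are Hausdorff continuous, and Lagrange-type dual solutions for Lipschitz convex objectives remain nearly optimal under perturbation. For real-valued summands of finite order, we obtained a Hölder exponent that is optimal for the class.

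The constants $\tau$ and $\Lambda$ come from compactness arguments and are not explicit. We also leave open the best uniform exponent of an individual system, which may be larger than $1/D$.
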